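# The complexity of optimal classification trees on sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact methods for classification trees scale poorly with the number $n$ of real-valued data points. Enumerating the thresholds of a tree of depth $\delta$ takes time about $n^\delta$, and a coarse binarization loses optimality. We study the case where the data are independent samples. We fix the depth and the numbers of features and classes, and minimize the misclassifications plus a positive complexity penalty. We assume that the class densities are Hölder of order $s\ge0$, that the sum of any two is bounded away from zero, and that no class has probability close to one.

We prove that an exactly optimal axis-aligned tree is then found, with high probability, in time $n^{\max\{1,\,\delta/(2+2\min\{s,1\})\}+\varepsilon}$, by solving a constant number of binarized instances. For Lipschitz densities, $n^{1/4+\varepsilon}$ thresholds per feature suffice, and the time is almost linear up to depth four. Under the randomized Strong Exponential Time Hypothesis, for each fixed $s$, this exponent is optimal up to a factor that tends to 1 as $\delta$ grows. This lower bound uses about $2^\delta$ features and classes. If instead $s$ is large enough in terms of the other parameters, time $n^{1+\varepsilon}$ suffices at any depth. The last result extends to oblique trees, provided that every split of every population-optimal tree separates two classes somewhere. The algorithms do not certify optimality.

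**Keywords:** optimal classification trees, real-valued features, binarization, average-case complexity, fine-grained complexity

## 1 Introduction

### 1.1 Related works

A classification tree sends each data point through a sequence of linear tests and predicts the class of the leaf it reaches. Shallow trees are easy to read, which has motivated many methods that optimize them exactly. The mixed-integer model of [Bertsimas and Dunn, 2017] handles real-valued features, with axis-aligned or oblique splits. The stronger flow model of [Aghaei et al., 2020] requires binary features. As [Alès et al., 2023] point out, binarizing real-valued data either discards information or creates too many features. They therefore extend the flow model to real values, and they name the exact solution of larger datasets as the next goal.

Specialized algorithms meet the same obstacle. `Quant-BnB` [Mazumder et al., 2022] and `ConTree` [Brita et al., 2025] prune thresholds effectively in experiments, but we know of no guarantee for them that improves the exponent of enumeration. Threshold guessing [McTavish et al., 2022] is faster and gives up optimality on the original data.

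For a fixed number $p$ of features, enumeration takes time about $n^\delta$. The depth-two method of [Auer et al., 1995] lowers this exponent by one. A single oblique split can be optimized in time $O(n^p)$ [Dobkin et al., 1996]. Almost linear time is known when the tree must make no error [Kobourov et al., 2022]. Subsampling is also fast, but leaves an additive error; see [Matheny and Phillips, 2021] for halfspaces.

These bounds concern arbitrary inputs, whereas training sets are usually modelled as samples. The statistical accuracy of optimal trees has been studied in that setting [Xu et al., 2026]. It is also known that classifiers within $o(\sqrt n)$ errors of the optimum agree on all but a vanishing fraction of the population [Caponnetto and Rakhlin, 2006]. To our knowledge, the effect of sampling on the time needed to find an exactly optimal tree of arbitrary fixed depth has not been determined.

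### 1.2 Our contribution

We work with a fixed positive penalty and with the distributions of Section 2.2, whose smoothness is $s$. Our main contributions are:

1. **A binarization without loss** (Theorem 1). For $0\le s\le1$, a constant number of adaptively chosen grids, each with $n^{1/(2+2s)+\varepsilon}$ thresholds per feature, yields an exactly optimal axis-aligned tree with high probability. The time is $n^{\max\{1,\delta/(2+2s)\}+\varepsilon}$.
2. **Almost linear time at any fixed depth for sufficiently smooth densities** (Theorems 2 and 3). For oblique trees we need a visibility condition on the splits. We never assume that the population optimum is unique or nondegenerate.
3. **A matching conditional lower bound** (Theorem 4). For fixed $s$ and large $\delta$, with $2^\delta-1$ features and $2^\delta$ classes, the exponent is at least $(1-o(1))\,\delta/(2+2\min\{s,1\})$.

Table 1 summarizes the axis-aligned case. As the depth grows, no fixed amount of smoothness beyond Lipschitz continuity improves the leading term of the exponent.

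| Class densities | Upper bound (up to $\varepsilon$) | Conditional lower bound ($\delta\to\infty$) |
|---|---|---|
| bounded | $\max\{1,\delta/2\}$ | $(1-o(1))\,\delta/2$ |
| Hölder, $0<s\le1$ | $\max\{1,\delta/(2+2s)\}$ | $(1-o(1))\,\delta/(2+2s)$ |
| fixed $s\ge1$ | $\max\{1,\delta/4\}$ | $(1-o(1))\,\delta/4$ |
| $s$ large in terms of the other parameters | $1$ | |

*Table 1: Exponent of $n$ for computing an optimal axis-aligned tree.*

Section 2 states the model. Section 3 proves the stability estimate that our algorithms use. Section 4 presents the binarization algorithm, Section 5 treats smooth densities, and Section 6 proves the lower bound. Section 7 concludes.

## 2 Preliminaries

### 2.1 The problem

The dataset is $(X_i,y_i)_{i\le n}$, with $X_i\in[0,1]^p$ and $y_i\in\mathcal K$, where $|\mathcal K|\ge2$. A split $(a,b)$, with $a\neq0$, sends $x$ to the left if $a^\top x<b$ and to the right otherwise. It is *axis-aligned* if $a$ is a coordinate vector, and $b$ is then its *threshold*. All trees have depth at most $\delta$.

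Let $L(T)$ be the number of misclassifications of $T$, and let $\hat L$ be that of the best constant classifier. Let $c(T)$ be the number of non-zero coefficients in the vectors $a$ of $T$. For a fixed $\alpha>0$ we consider

$$(OCT)\qquad \min_T\ \frac{L(T)}{\hat L}+\alpha\,c(T).$$

In the axis-aligned case, this is the problem modelled by the flow formulation $(F_{\alpha,\delta})$ of [Alès et al., 2023]. We impose no minimum leaf size, and no margin on oblique splits.

### 2.2 Sampled data

The data are drawn independently from a distribution $P$, in which $f_k(x)$ is the joint density of $X=x$ and $y=k$. We write $P\in\mathcal P(s,B)$ if

- $\|f_k\|_{C^s}\le B$ for all $k$;
- $f_k+f_{k'}\ge 1/B$ on $[0,1]^p$ for all $k\ne k'$;
- $P(y=k)\le1-1/B$ for all $k$.

Here $C^0$ means bounded and measurable. For $s>0$, the derivatives of order less than $s$ are bounded by $B$, and those of the highest such order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $B$. Thus $s=1$ means Lipschitz. With two classes, the second condition only bounds the density of $X$ from below.

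The parameters $p,\delta,|\mathcal K|,\alpha,s,B,\varepsilon$ are constants and $n$ is large. We set $q=n^\gamma$, where $\gamma\in(0,1/10]$ is a constant to be chosen. Any power of $\log n$ is thus $o(q)$. Exponents written $O(1)$ depend only on $p,\delta,|\mathcal K|$. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$, uniformly over $\mathcal P(s,B)$ unless stated otherwise.

Time is counted on a real RAM with random numbers. In Section 5 it may also extract roots of polynomials of bounded degree.

We use the expected number of errors and a distance between trees:

$$R(T)=n\,P(T(X)\ne y),\qquad D(T,T')=n\,\mathrm{vol}\{x\in[0,1]^p:T(x)\ne T'(x)\}.$$

The probability that exactly one of $T,T'$ errs is $\Theta(D(T,T')/n)$.

### 2.3 Classical tools

A family of sets has *bounded complexity* if its members are defined by first-order formulas over the reals with boundedly many variables, boundedly many polynomials and bounded degree. The coefficients are arbitrary.

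**(VC)** Such a family has bounded VC dimension, and has $N^{O(1)}$ traces on $N$ points. Among $m\le2n$ independent points, with probability at least $1-1/n$, every member $A$ contains
$$mP(A)\pm O\big(\sqrt{mP(A)\log n}+\log n\big)$$
points [Boucheron et al., 2005]. Under any probability measure, a subfamily whose pairwise symmetric differences have measure at least $u$ has $(2/u)^{O(1)}$ members [Haussler, 1995].

In particular, w.h.p. all trees satisfy

$$L(T)-L(T')=R(T)-R(T')\pm O\big(\sqrt{D(T,T')\log n}+\log n\big).\tag{1}$$

**(QE)** With boundedly many variables, the quantifiers of a formula with $k$ polynomials of degree at most $m$ can be eliminated in time $(km)^{O(1)}$. For $k$ polynomials of bounded degree, a point in each realizable sign condition can be found in time $k^{O(1)}$ [Basu et al., 2006].

## 3 Near-optimal trees are close to each other

In this section, we show that a tree within $\Delta$ errors of the optimum lies at distance about $\Delta^2$ from it. This tool is a version, at every scale, of the stability theorem of [Caponnetto and Rakhlin, 2006]. It plays the role of the isolation lemma of [Mulmuley et al., 1987]. The proof uses integration by parts and random tilts of Gibbs measures, both standard for disordered systems [Aizenman and Wehr, 1990], and the random partitions of [Calinescu et al., 2005].

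### 3.1 Random weights

Let $H\subseteq\{0,1\}^N$ have $M\geq1$ elements, let $d$ be the Hamming distance, and let $\Lambda=1+\ln M$. Let $w$ be uniform in $\{0,1\}^N$. The constants in this subsection are absolute.

**Lemma 1.** *For $\sigma>0$ there is a random map $\pi:H\to H$ with $d(h,\pi(h))\le8\sigma\Lambda$ for all $h$, such that each ball of radius $\sigma$ centred in $H$ is mapped to a single point with probability at least $3/4$.*

*Proof.* Order $H$ at random and draw $\rho$ uniformly in $[0,8\sigma\Lambda]$. Let $\pi(h)$ be the first element within distance $\rho$ of $h$.

Fix $h$, and list $H$ as $h_1,h_2,\dots$ by increasing distance from $h$. Let $h_j$ be the first element, in the random order, within distance $\rho+\sigma$ of $h$. If $d(h,h_j)\le\rho-\sigma$, the whole ball around $h$ is mapped to $h_j$. Otherwise $|\rho-d(h,h_j)|\le\sigma$, and $h_j$ precedes $h_1,\dots,h_{j-1}$. For a given $j$ this has probability at most $1/(4\Lambda j)$. These probabilities sum to at most $1/4$. □

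**Lemma 2.** *Fix $\zeta:H\to\mathbb R$. Given $w$, draw $h,h'$ independently from $\mu_w(h)\propto\exp(\zeta(h)-w\cdot h)$. Then $\mathbb E\min\{d(h,h'),\sigma\}=O(\Lambda\sqrt\sigma)$ for all $\sigma>0$.*

*Proof.* Fix a map $\pi$ from Lemma 1, and let $V_i(w)=\sum_h\mu_w(h)(h_i-\pi(h)_i)$.

Fix $i$ and the other coordinates of $w$, and use a superscript for the value of $w_i$. Put $H_b=\{h:h_i=b\}$, $A_b=\{h\in H_b:\pi(h)_i\ne b\}$ and $\kappa=1-1/e$. A direct computation gives

$$\mu^1(h)-\mu^0(h)=\kappa\,\mu^1(h)\,\mu^0(H_1)\ \ (h\in H_0),\qquad \mu^0(h)-\mu^1(h)=\kappa\,\mu^0(h)\,\mu^1(H_0)\ \ (h\in H_1).$$

In particular $\mu^1\ge\mu^0$ on $H_0$ and $\mu^0\ge\mu^1$ on $H_1$. Since $V_i=\mu_w(A_1)-\mu_w(A_0)$, for both $\mu=\mu^0$ and $\mu=\mu^1$ we get

$$V_i^0-V_i^1\ \ge\ \kappa\,[\mu(A_0)\mu(H_1)+\mu(A_1)\mu(H_0)]\ \ge\ \tfrac\kappa2\,(\mu\otimes\mu)\{\pi(h)=\pi(h'),\ h_i\ne h'_i\}.$$

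The last step holds because, in such a pair, one element differs from the common image at coordinate $i$.

Now $\mathbb E[(1-2w_i)V_i]=\frac12\mathbb E[V_i^0-V_i^1]$. Summing over $i$ and using the usual bound on a maximum of $M$ Rademacher sums,

$$\tfrac\kappa4\,\mathbb E\big[d(h,h')\mathbf 1_{\pi(h)=\pi(h')}\big]\le\mathbb E\max_{h}\sum_i(1-2w_i)(h_i-\pi(h)_i)\le\sqrt{16\sigma\Lambda\ln M}.$$

Averaging over $\pi$ gives $\mathbb E[d\,\mathbf 1_{d\le\sigma}]=O(\Lambda\sqrt\sigma)$ for every $\sigma$. We conclude with $\min\{d,\sigma\}\le\sum_{j\ge0}2^{-j}d\,\mathbf 1_{d\le2^j\sigma}$. □

**Lemma 3.** *The probability that two elements of $H$ at distance greater than $r$ both have weight $w\cdot h$ within $\Delta$ of the minimum is $O((\Delta+\Lambda)\Lambda^{3/2}/\sqrt r)$.*

*Proof.* Take $\pi$ from Lemma 1 with $\sigma=r/(16\Lambda)$, so that its fibres have diameter at most $r$. Colour each fibre red with probability $1/2$, independently. Put $\varphi(h)=\min\{1,d(h,\mathrm{red})/\sigma\}$, with $\varphi=1$ if nothing is red. For any pair $h,h'$ at distance greater than $r$, we have $\varphi(h)=0$ and $\varphi(h')=1$ with probability at least $3/16$.

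Let $m(t)$ be the mean of $\varphi$ under the measure proportional to $\exp(t\varphi(h)-w\cdot h)$, and let $\tau=4(\Delta+\Lambda)$. Under a measure proportional to $e^{-F}$, the mean of $F$ is at most $\min F+\ln M$. Hence, if $\varphi$ takes both values 0 and 1 on elements within $\Delta$ of the minimum, then $m(\tau)\ge3/4$ and $m(-\tau)\le1/4$.

The derivative $m'(t)$ is the variance of $\varphi$. It is at most $1/(2\sigma)$ times the mean of $\min\{d,\sigma\}$ over two independent draws. As $\varphi$ is independent of $w$, Lemma 2 gives $\mathbb E\,m'(t)=O(\Lambda/\sqrt\sigma)$. The probability $\theta$ in the statement therefore satisfies
$$\tfrac3{32}\,\theta\le\int_{-\tau}^\tau\mathbb E\,m'(t)\,dt=O(\tau\Lambda/\sqrt\sigma).\qquad□$$

### 3.2 Independent samples

**Proposition 1.** *Let $\mathcal T$ be a set of trees of bounded complexity that does not depend on the sample, and put $\mathrm{gap}(T)=L(T)-\min_{\mathcal T}L$. With probability $1-O(1/q)$, all $T,T'\in\mathcal T$ satisfy*
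$$\sqrt{D(T,T')}\le q^2\,(1+\mathrm{gap}(T)+\mathrm{gap}(T')).$$

*Proof.* **1.** Draw $2n$ points and keep each with probability $1/2$. Let $H$ be the set of error vectors of $\mathcal T$ on the $2n$ points, so that $\Lambda=O(\log n)$. Apply Lemma 3 with $\sqrt r=q\Delta\log^4n$ for each power of two $\Delta\in[1,4n]$. By (VC), $D=O(d+\log n)$. So, with probability $1-O(1/q)$, the gaps on the kept points satisfy

$$\sqrt{D(T,T')}\le q\log^5n\,(1+\mathrm{gap}(T)+\mathrm{gap}(T'))\quad\text{for all }T,T'\in\mathcal T.\tag{2}$$

The kept points form an independent sample of binomial size. By Chebyshev's inequality and symmetry, this size lies in $[n,n+\sqrt n]$ with probability at least $1/4$. Hence there is an $m$ in this range for which a sample of size $m$ satisfies (2) with probability $1-O(1/q)$.

**2.** View our sample as the first $n$ of these $m$ points. Let $T^\circ$ be optimal on the $m$ points, and put $x=\sqrt{D(T,T^\circ)}$. By (1),
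$$R(T)-R(T^\circ)\le\mathrm{gap}(T)+O(x\sqrt{\log n}+\log n).$$
By (VC), the last $m-n$ points increase the difference in errors between $T$ and $T^\circ$ by at most
$$\tfrac{m-n}n\,(R(T)-R(T^\circ))+O(n^{-1/4}x\sqrt{\log n}+\log n).$$
So the gap of $T$ on the $m$ points is at most $2\,\mathrm{gap}(T)+O(n^{-1/4}x\sqrt{\log n}+\log n)$.

We insert this in (2) with $T'=T^\circ$. Since $q\le n^{1/10}$, the term in $x$ is absorbed, and $x=O(q\log^6n\,(1+\mathrm{gap}(T)))$. The triangle inequality for $\sqrt D$ concludes. □

## 4 A binarization without loss of optimality

In this section, splits are axis-aligned and $0\le s\le1$. We alternate between solving a binarized instance and refining the binarization around its solution.

### 4.1 Where two close trees can disagree

A tree is *$\nu$-wide* if the box of each leaf, intersected with the cube, has all sides at least $\nu$.

**Lemma 4.** *There is a constant $\nu>0$ such that w.h.p. every optimal solution of $(OCT)$ is $2\nu$-wide.*

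*Proof.* Deleting a leaf and its parent split lowers $c$ by one, and changes only the predictions in that leaf. So, unless the tree has no split, each leaf contains at least $\alpha\hat L$ points. W.h.p. $\hat L\ge n/(2B)$. By (VC), each leaf then has volume $\Omega(1)$, and each side of its box is at least this volume. □

For a tree $T_0$, let $d_j(x)$ be the distance from $x_j$ to the set formed by $0$, $1$ and the thresholds of $T_0$ on feature $j$. Define

$$U(T_0,u)=\Big\{x\in[0,1]^p:\prod_jd_j(x)\le u\Big\}.$$

For uniform $x$, the $d_j(x)$ are independent with bounded densities. Hence $\mathrm{vol}\,U(T_0,u)=O(u\log^pn)$ for $u\ge1/n$.

**Lemma 5.** *If $T$ is $\nu$-wide, then $T$ agrees with $T_0$ outside $U\big(T_0,(2/\nu)^pD(T,T_0)/n\big)$.*

*Proof.* Let $T(x)\ne T_0(x)$, with all $d_j(x)>0$. The leaf of $T$ containing $x$ contains an open box with corner $x$ and sides $\nu/2$. The tree $T_0$ is constant on the open box centred at $x$ with half-sides $d_j(x)$. The two trees disagree on the intersection of these boxes, whose volume is at least $\prod_j\min\{d_j(x),\nu/2\}\ge(\nu/2)^p\prod_jd_j(x)$. □

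### 4.2 The algorithm

Let $g=\lceil q^9n^{1/(2+2s)}\rceil$. As in the training procedures of [Bertsimas and Dunn, 2017] and [Alès et al., 2023], we loop over the number $C$ of splits.

> **Algorithm 1:** `Rebinarize`
>
> For $C=0,\dots,2^\delta-1$:
>
> 1. Let $T$ be a single leaf, and let $r=n$.
> 2. Let $A$ be the set of data points in $U(T,qr/n)$.
> 3. For each feature $j$, let $\Gamma_j$ consist of the multiples of $1/g$ in $[0,1]$ and of every $\lceil|A|/g\rceil$-th value in the sorted list of the $j$-th coordinates of $A$.
> 4. Replace $T$ by a minimizer of $L$ among the trees with at most $C$ splits whose thresholds lie in the sets $\Gamma_j$.
> 5. If $r\ge q^6$, divide $r$ by $q$ and go to step 2. Otherwise store $T$.
>
> Return the stored tree with the best objective value.

Each $\Gamma_j$ has at most $2g+1$ elements. Step 4 is an instance with binary features, to which the model of [Aghaei et al., 2020] applies.

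**Proposition 2.** *W.h.p. the following holds for all $r\in[q^5,n]$, all trees $T_0$, and all $2\nu$-wide trees $T^*$ with $D(T^*,T_0)\le r$. The thresholds of $T^*$ can be moved to the grid built from $T_0$ and $r$ so that $L$ increases by at most $O(\sqrt r/q^3+\log n)$. If $r<q^6$, they can be moved without changing $L$.*

*Proof.* Write $U=U(T_0,qr/n)$. By (VC), $|A|\le q^2r$. Almost surely the data have distinct coordinates. So the open slab between two consecutive values of $\Gamma_j$ contains at most $|A|/g$ points of $A$, and none if $|A|\le g$. By (VC) again, the part of $U$ in any such slab has volume at most $v/n$, where

$$v=O(q^2r/g+\log n).$$

**1. The rounded trees stay close.** Let $Q$ be the set of trees obtained by moving each threshold of $T^*$ within a closed grid interval that contains it. These intervals have length at most $1/g$, so all trees in $Q$ are $\nu$-wide.

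Suppose that $T\in Q$ satisfies $D(T,T_0)\le2r$. By Lemma 5, both $T$ and $T^*$ agree with $T_0$ outside $U$. They also agree with each other outside the slabs of the thresholds. Hence $D(T,T^*)\le2^\delta v<r$, and so $D(T,T_0)<2r$.

The function $D(\cdot,T_0)$ is continuous on the connected set $Q$, is at most $r$ at $T^*$, and never equals $2r$. It is therefore below $2r$ throughout $Q$. Thus all trees in $Q$ agree outside $U$ and lie within $2^\delta v$ of $T^*$.

**2. Rounding one threshold.** Take a tree in $Q$, and let the threshold $b$ of one node, on feature $j$, vary in its interval $[b^-,b^+]$. By wideness, no ancestor or descendant of this node has a threshold on feature $j$ in that interval. For points that reach the node with $x_j\in[b^-,b^+]$, the classes $k_L(z)$ and $k_R(z)$ given by the two subtrees thus depend only on the other coordinates $z$.

Let $F$ be the set of those $z$ for which these classes differ, and let $|F|$ be its measure. The two extreme trees differ on $[b^-,b^+)\times F$. This set lies in $U$, so $n(b^+-b^-)|F|\le v$. Moreover,

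$$\frac{dR}{db}=n\int_F\big(f_{k_R(z)}(b,z)-f_{k_L(z)}(b,z)\big)\,dz$$

almost everywhere. This derivative varies by at most $2Bn|F|g^{-s}$ on the interval. Hence $R$ is within $2Bvg^{-s}$ of its chord, and moving $b$ to the better endpoint increases $R$ by at most that amount.

**3. Conclusion.** We round the thresholds one after another. By (1), $L$ increases by at most

$$O\big(vg^{-s}+\sqrt{v\log n}+\log n\big)=O\big(\sqrt r/q^3+\log n\big),$$

since $g^{1+s}\ge q^9\sqrt r$ and $g\ge q^9$.

If $r<q^6$, then $|A|\le g$, so the grid contains every coordinate of $A$. Rounding each threshold upwards preserves the routing of $A$. By part 1, it also preserves the predictions outside $U$. □

**Theorem 1.** *Let $s\ge0$, $\alpha>0$ and $\varepsilon>0$. For data sampled from any $P\in\mathcal P(s,B)$, an optimal axis-aligned solution of $(OCT)$ is found w.h.p. in time*
$$O\big(n^{\max\{1,\ \delta/(2+2\min\{s,1\})\}+\varepsilon}\big).$$
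*The algorithm solves a constant number of binarized instances, each with $O(n^{1/(2+2\min\{s,1\})+\varepsilon})$ thresholds per feature.*

*Proof.* If $s>1$ the densities are Lipschitz, so we may assume $s\le1$. We assume the events of Lemma 4 and Proposition 2. We also assume that of Proposition 1 for each class $\mathcal T_C$ of trees with at most $C$ splits.

Let $T^*$ be optimal, and consider the iteration $C=c(T^*)$. Then $T^*$ minimizes $L$ on $\mathcal T_C$. We claim that $D(T,T^*)\le r$ at each execution of step 2. This is clear for $r=n$.

If it holds for some $r\ge q^6$, Proposition 2 shows that the new tree satisfies $1+\mathrm{gap}(T)=O(\sqrt r\log n/q^3)$. Proposition 1 then gives
$$D(T,T^*)=O(r\log^2n/q^2)\le r/q,$$
which proves the claim. In the last round $q^5\le r<q^6$, so $L(T)=L(T^*)$ by Proposition 2. As $c(T)\le C$, the stored tree is optimal.

There are $O(1/\gamma)$ rounds for each $C$. Step 4 can be solved by recursion over the splits, keeping one value for each split budget. The recursion visits $O(g^\delta)$ boxes. Range trees give the class counts of a box in polylogarithmic time, after $n\log^{O(1)}n$ preprocessing [Bentley, 1980]. The total time is $(n+g^\delta)\log^{O(1)}n$, and we take $\gamma\le\varepsilon/(10\delta)$. □

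## 5 Almost linear time for smooth densities

In this section, we remove the dependence of the exponent on the depth. On a small set of trees, we replace $L$ by an integral of polynomials, which can be minimized algebraically.

### 5.1 A general scheme

We assume $s\ge2p+2p/\gamma$.

**Lemma 6.** *In time $nq^{O(1)}$ one can compute polynomials $\hat f_k$ of degree $O(q)$ with the following property. Let $\hat R(T)=-n\sum_k\int_{\{T=k\}}\hat f_k$. W.h.p., whenever $\sigma\ge1$ and $D(T,T')\le\sigma$,*
$$\big|(L(T)-L(T'))-(\hat R(T)-\hat R(T'))\big|\le q\sqrt\sigma.$$

*Proof.* Let $m=\lfloor q^{1/(3p)}\rfloor$. Consider the $m^p$ orthonormal tensor Legendre polynomials $\psi$ on the cube with degree less than $m$ in each variable. Each is bounded by $(2m)^{p/2}$. Put
$$\hat f_k=\sum_\psi\Big(\frac1n\sum_{i:y_i=k}\psi(X_i)\Big)\psi.$$
By Hoeffding's inequality, w.h.p. $\|\hat f_k-\mathbb E\hat f_k\|_\infty=O(m^{2p}\sqrt{\log n/n})$.

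The orthogonal projection on these polynomials has norm $O(m^{2p})$ for the uniform norm. By Jackson's theorem, $f_k$ is within $O(m^{-s})$ of their span [Timan, 1963]. Hence $\|\mathbb E\hat f_k-f_k\|_\infty=O(m^{2p-s})=O(n^{-1/2})$, and so $\|\hat f_k-f_k\|_\infty=o(q/\sqrt n)$.

The increments of $\hat R$ and $R$ between $T$ and $T'$ thus differ by $o(qD/\sqrt n)=o(q\sqrt\sigma)$, since $D\le\min\{n,\sigma\}$. We conclude with (1). □

A *skeleton* specifies the shape of a tree, the classes of its leaves, and the features allowed in each split. There are boundedly many skeletons.

For fixed skeletons, the graphs of $D$ and $\hat R$, as functions of the split coefficients, have first-order descriptions with boundedly many variables and polynomials. The degrees are bounded for $D$, and are $O(q)$ for $\hat R$. Indeed, both functions are sums of boundedly many integrals over polytopes with boundedly many facets. We can quantify over the vertices of a triangulation of each polytope. The integral of a polynomial over a simplex is the absolute value of a determinant times a polynomial in the vertices.

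For a set $\mathcal T$ of trees, define

$$W(T_0,r)=\{x:\ T(x)\ne T_0(x)\text{ for some }T\in\mathcal T\text{ with }D(T,T_0)\le r\}.$$

This is the region of disagreement used in active learning [Hanneke, 2014].

**Proposition 3.** *Let $\mathcal T$ be a non-empty set of trees with a common skeleton, given by a formula of bounded complexity that does not depend on the sample. Suppose that*
$$\mathrm{vol}\,W(T_0,r)\le qr/n\qquad\text{for all }T_0\in\mathcal T,\ r\ge1.\tag{3}$$
*Then a minimizer of $L$ on $\mathcal T$ is found w.h.p. in time $nq^{O(1)}$.*

*Proof.* Let $T^*$ be a minimizer. We maintain $T_0\in\mathcal T$ with $D(T_0,T^*)\le r$, starting from $r=n$ and any $T_0$. All balls below are taken in $\mathcal T$, for the distance $D$.

*Case 1: $r\ge q^8$.* Put $\sigma=r/q^8$. Using (QE), greedily choose trees $T_1,\dots,T_k$ in the ball of radius $r$ around $T_0$, at mutual distances greater than $\sigma$, until none can be added. These trees agree outside $W(T_0,r)$. By (3), their graphs are $\Omega(q^{-9})$-separated under the uniform measure on $W(T_0,r)\times\mathcal K$. So $k\le q^{O(1)}$ by (VC).

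Using bisection and (QE), compute within an additive error of 1 the values

$$e_j=L(T_j)+\inf\{\hat R(T)-\hat R(T_j):T\in\mathcal T,\ D(T,T_j)\le\sigma\}.$$

By Lemma 6, each computed value is within $2q\sqrt\sigma$ of the minimum of $L$ on the corresponding ball. One of these balls contains $T^*$. So the ball with the smallest computed value contains a tree of gap at most $4q\sqrt\sigma$. By Proposition 1, its centre satisfies
$$D(T_j,T^*)\le\sigma+25q^6\sigma\le r/q.$$
We replace $(T_0,r)$ by $(T_j,r/q)$. This round takes time $nq^{O(1)}$.

*Case 2: $r<q^8$.* The sets $W$ have bounded complexity. By (3) and (VC), $W(T_0,r)$ contains $O(q^9)$ data points, and we list them in linear time. Consider the polynomials that define the ball around $T_0$, together with the forms $a^\top X_i-b$ for all splits and all listed points. By (QE), we compute a tree in each of their $q^{O(1)}$ sign conditions.

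One of these trees lies in the ball and routes the listed points as $T^*$ does. It also agrees with $T^*$ outside $W(T_0,r)$. We evaluate $L$ on all the computed trees that lie in the ball, and return the best.

Case 2 is reached after at most $1/\gamma$ rounds. □

### 5.2 The axis-aligned case

**Theorem 2.** *For every $\varepsilon>0$ there is $s_0=s_0(p,\delta,|\mathcal K|,\varepsilon)$ with the following property. For $\alpha>0$ and data sampled from any $P\in\mathcal P(s_0,B)$, an optimal axis-aligned solution of $(OCT)$ is found w.h.p. in time $O(n^{1+\varepsilon})$.*

*Proof.* For each skeleton, let $\mathcal T$ be the set of its $(1/\log n)$-wide trees. By Lemma 5, $W(T_0,r)\subseteq U(T_0,(2\log n)^pr/n)$, so (3) holds. By Lemma 4, w.h.p. one of these sets contains an optimal tree.

We apply Proposition 3 to each set and keep the best objective value. It remains to choose $\gamma$ so that the factor $q^{O(1)}$ is at most $n^\varepsilon$, and to set $s_0=2p+2p/\gamma$. □

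### 5.3 The oblique case

We call the split of a node $t$ *visible* if some interior point of the cube has three properties:

- it reaches $t$ and lies on the hyperplane of $t$;
- it lies on no hyperplane of an ancestor or descendant of $t$;
- the two subtrees of $t$ give it different classes.

In other words, the split carries a piece of the decision boundary. The population version of $(OCT)$ is
$$\min_T\ \frac{P(T(X)\ne y)}{1-\max_kP(y=k)}+\alpha\,c(T).$$

**Theorem 3.** *For every $\varepsilon>0$ there is $s_0=s_0(p,\delta,|\mathcal K|,\varepsilon)$ with the following property. Let $\alpha>0$, and fix $P\in\mathcal P(s_0,B)$ such that every split of every population-optimal oblique tree is visible. Then an optimal oblique solution of $(OCT)$ is found in time $O(n^{1+\varepsilon})$, with probability tending to 1.*

*Proof.* A split that is constant on the cube can be removed, so we normalize $\|a\|_2=1$ and $|b|\le\sqrt p$. Call a split *$\nu$-visible* if some ball of radius $\nu$, contained in the cube and centred on its hyperplane, receives one class on one open side and another class on the other. For each skeleton, let $\mathcal T$ be the set of trees whose splits are all $\nu$-visible, with $\nu=1/\log n$. This set has bounded complexity.

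**1. An optimal tree lies in one of these sets.** Charge each skeleton for all the coefficients it allows. This does not change the optimum, because every support occurs in some skeleton. The population objective is then continuous on a finite union of compact parameter sets.

Each minimizer has a neighbourhood in which all splits are $\nu_0$-visible, for some $\nu_0>0$. By compactness, one $\nu_0$ works on a neighbourhood of all minimizers. Outside this neighbourhood, the objective exceeds its minimum by a constant. By (VC), the empirical objective converges uniformly to the population objective. So the empirical optimum lies in the neighbourhood with probability tending to 1.

**2. Condition (3) holds.** Let $T,T_0\in\mathcal T$ with $D(T,T_0)\le r$, and put $v=r/n$. We may assume $qv<1$.

Take a split $(a,b)$ of $T$ and its ball. Let $Z$ be the concentric disc of radius $\nu/2$ in its hyperplane. Put $\sigma=C_0v/\nu^{p-1}$ for a large constant $C_0$, so that $\sigma\le\nu/2$.

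For $z\in Z$, consider the segment $z+[-\sigma,\sigma]a$. If it meets no hyperplane of $T_0$, then $T_0$ is constant on it and disagrees with $T$ on at least half of it. Such points $z$ have measure at most $v/\sigma$, which is at most half that of $Z$.

Hence some split $(a',b')$ of $T_0$ satisfies $|a'^\top z-b'|\le\sigma$ on a fraction at least $2^{-\delta-1}$ of $Z$. This affine function therefore has slope $O(\sigma/\nu)$ along the hyperplane. It is thus $O(\sigma/\nu)$ on the orthogonal projection of the whole cube.

Write a point of the cube as $x=z+\lambda a$, with $a^\top z=b$. Then
$$a'^\top x-b'=\lambda\,a'^\top a+O(\sigma/\nu).$$
Outside a slab of width $O(\sigma/\nu)$ around the hyperplane $(a',b')$, the side of $x$ for $(a',b')$ therefore determines its side for $(a,b)$.

Remove such slabs around all hyperplanes of $T_0$. These hyperplanes cut the rest of the cube into boundedly many pieces, which do not depend on $T$. Both trees are constant on each piece, so they can disagree only on pieces of volume at most $v$. It follows that
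$$\mathrm{vol}\,W(T_0,r)=O(\sigma/\nu+v)=O(v\log^pn)\le qv.$$

We conclude as in Theorem 2. □

## 6 A matching lower bound

In this section, we show that the exponent of Theorem 1 is asymptotically optimal. We assume the Strong Exponential Time Hypothesis (SETH) [Impagliazzo and Paturi, 2001] for randomized algorithms in our model of computation. It states that for each $\eta>0$ there is $k$ such that $k$-SAT on $n_0$ variables cannot be decided with bounded error in time $O(2^{(1-\eta)n_0})$.

Splitting the variables into blocks follows [Pătraşcu and Williams, 2010]. Perturbing a density by smooth bumps is standard in nonparametric lower bounds.

### 6.1 Programming the risk of a tree

Consider the complete tree of depth $\delta$. We use one feature for each internal node $t$, and one class for each leaf $\ell$. Let $A_L(\ell)$ and $A_R(\ell)$ be the sets of ancestors of $\ell$ at which its path turns left and right. Let $T_\theta$ be the tree in which node $t$ tests $x_t<\theta_t$ and leaf $\ell$ predicts $\ell$.

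A *term* is a non-negative function $G_e$ of the thresholds of a non-empty set $e$ of nodes on a common root-to-leaf path. It must vanish outside $[\frac13,\frac23]^e$, and its mixed derivative $\partial_eG_e=(\prod_{t\in e}\partial_t)G_e$ must have $C^s$ norm $O(1)$. All auxiliary functions below are piecewise polynomials with sufficiently many continuous derivatives.

**Lemma 7.** *Let $G$ be a sum of boundedly many terms. There are constants $\alpha>0$ and $B$, depending on $G$ only through these bounds, and a distribution in $\mathcal P(s,B)$ with the following property. W.h.p. every optimal axis-aligned solution of $(OCT)$ is a tree $T_\theta$ with*
$$G(\theta)\ge\max G-O(\sqrt{\log n/n}).$$

*Proof.* Fix $\chi:[0,1]\to[0,1]$ equal to 0 on $[0,\frac16]$ and to 1 on $[\frac13,1]$. Put
$$\psi_\ell(x)=\prod_{t\in A_R(\ell)}\chi(x_t)\prod_{t\in A_L(\ell)}\chi(1-x_t).$$
The *core* of $\ell$ is the box where $x_t\le\frac16$ for $t\in A_L(\ell)$ and $x_t\ge\frac56$ for $t\in A_R(\ell)$. On this core, $\psi_\ell=1$ and all other $\psi_{\ell'}$ vanish.

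For each term, choose a leaf $\ell(e)$ below all nodes of $e$. For each ancestor $t\notin e$ of that leaf, let $\beta_{e,t}$ be a fixed probability density supported on the side of its core in direction $t$. Define

$$f_\ell=c_0\Big(1+\psi_\ell+\kappa\sum_{e:\,\ell(e)=\ell}(-1)^{|e\cap A_R(\ell)|}\,\partial_eG_e\prod_t\beta_{e,t}(x_t)\Big),$$

where $\kappa>0$ is a small constant. Each perturbation has integral zero, so the normalizing constant $c_0$ does not depend on $G$. For small $\kappa$ we have $f_\ell\ge c_0/2$, and the distribution lies in $\mathcal P(s,B)$ for a constant $B$.

**1. The trees $T_\theta$.** The integral of the summand of $e$ over the leaf $\ell(e)$ equals $G_e(\theta)$ times a factor in $[0,1]$. Hence the accuracy of $T_\theta$ is at most $c_0(2+\kappa G(\theta))$. Equality holds when all thresholds lie in $[\frac13,\frac23]$. Since the terms are non-negative and vanish outside that range, $G$ attains its maximum there.

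**2. The other trees.** Suppose that a tree predicts $\ell$ on at least 99% of the core of each $\ell$. It then has $2^\delta$ leaves with distinct classes.

Consider one of its splits, on feature $t$, with class $\ell$ in its left subtree and class $\ell'$ in its right subtree. The threshold is at least the 99% quantile of $x_t$ on the core of $\ell$, and at most the 1% quantile on the core of $\ell'$. These marginals are uniform on $[0,\frac16]$, $[\frac56,1]$ or $[0,1]$. The only possibility is $t\in A_L(\ell)\cap A_R(\ell')$.

At the root this holds for all such pairs, which involve all classes. So the root uses the root feature and divides the classes as $T_\theta$ does. By induction, the tree is some $T_\theta$.

Every other tree thus has accuracy at most $c_0(2-6^{-\delta}/100)+O(\kappa)$. For small constants $\kappa$ and $\alpha$, it is w.h.p. not optimal.

All trees $T_\theta$ pay the same penalty. By (VC), their empirical accuracies are within $O(\sqrt{\log n/n})$ of the true ones. Part 1 concludes. □

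### 6.2 Encoding satisfiability

**Theorem 4.** *Assume randomized SETH, and let $s\ge0$ and $\eta\in(0,1)$. For every sufficiently large $\delta$, with $p=2^\delta-1$ and $|\mathcal K|=2^\delta$, there are $\alpha>0$ and $B$ with the following property. No algorithm finds an optimal axis-aligned solution of $(OCT)$ with probability at least $2/3$, uniformly over $\mathcal P(s,B)$ for large $n$, in time*
$$O\big(n^{(1-\eta)\,\delta/(2+2\min\{s,1\})}\big).$$

*Proof.* Let $\bar s=\min\{s,1\}$, and let $k$ be given by SETH for $\eta/2$. Let $m\ge k$ be a large constant. Let $h$ be the largest integer with
$$h+\lceil k\log_2(hm)\rceil+km\le\delta,$$
so that $h/\delta\to1$ as $\delta$ grows.

**1. The layout.** Take a $k$-CNF formula with $n_0=hm\log_2N$ variables, after padding. Divide the variables into equal blocks $(i,j)$, with $i\le h$ and $j\le m$. An assignment of a block is a digit $u_{i,j}\in\{0,\dots,N-1\}$. A string $u$ of $m$ digits has the *code* $\bar u=\sum_ju_jN^{-j}$. Distinct codes differ by at least $N^{-m}$.

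We rescale all thresholds by $\theta\mapsto9\theta-4$, which maps $[\frac13,\frac23]$ to $[-1,2]$. The first $h$ nodes of the leftmost path have rescaled thresholds $\xi_1,\dots,\xi_h$. The value $\xi_i$ is meant to be the code of $(u_{i,j})_j$.

The depth leaves room, below these nodes, for a separate downward path of $km$ nodes for each set $S$ of $k$ blocks. For each $i$ that occurs in $S$, this path has rescaled thresholds $z^S_{i,1},\dots,z^S_{i,m}$. The value $z^S_{i,j}$ is meant to be $u_{i,j}/N$.

Let $\phi(x)=\max\{0,1-4x^2\}^{\lceil s\rceil+3}$. We define functions with values in $[0,1]$, called *checks*. For each $S$, the *clause check* is
$$\sum_{(u_b)_{b\in S}}\ \prod_{b\in S}\phi(Nz^S_b-u_b),$$
where the sum ranges over the digits that satisfy all clauses contained in the blocks of $S$. Its mixed derivative has $C^s$ norm $O(N^{k+s})$.

**2. The consistency checks.** We distinguish two cases.

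*Case 1: $s<1$.* For each $S$ and each $(i,j)\in S$, we add the check
$$\sum_{u}\phi\big(N^m(\xi_i-\bar u)\big)\,\phi(Nz^S_{i,j}-u_j),$$
where $u$ ranges over all strings of $m$ digits. Its mixed derivative has $C^s$ norm $O(N^{(1+s)m+1})$. We put $\tau=N^{-(1+s)m-k-s}$ and $\lambda=1/2$.

Suppose that all checks are at least $1-\lambda$. Then each $\xi_i$ selects one string, and each $z^S_{i,j}$ with $(i,j)\in S$ selects the corresponding digit. By the clause checks, these strings satisfy the formula.

*Case 2: $s\ge1$.* Here we keep the dependence on $\xi_i$ free of oscillations, and let the lower nodes decode it. For each threshold $z=z^S_{i,j}$ we add the check $\sum_{u=0}^{N-1}\phi(Nz-u)$. For each $i$ occurring in $S$ we add the check
$$\omega(\xi_i,z^S_{i,1},\dots,z^S_{i,m})\Big(1-\frac1{36}\Big(\xi_i-\sum_jN^{1-j}z^S_{i,j}\Big)^2\Big).$$
Here $\omega$ is a fixed cutoff with values in $[0,1]$, equal to 1 on $[0,1]^{m+1}$ and to 0 outside $[-1,2]^{m+1}$. The mixed derivatives of these checks have $C^s$ norms $O(N^{1+s})$ and $O(1)$ respectively. We put $\tau=N^{-k-s}$ and $\lambda=N^{-2m}/400$.

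Suppose that all checks are at least $1-\lambda$. Then each $z^S_{i,j}$ is within $\sqrt\lambda/(2N)$ of some $u^S_{i,j}/N$. The code of $(u^S_{i,j})_j$ is therefore within $\sqrt\lambda$ of $\sum_jN^{1-j}z^S_{i,j}$, which is within $6\sqrt\lambda$ of $\xi_i$. Since $7\sqrt\lambda<N^{-m}/2$, this is the code nearest to $\xi_i$, and it does not depend on $S$. By the clause checks, these codes satisfy the formula.

**3. The reduction.** In both cases, $\tau$ times a check is a term, and
$$\tau\lambda=\Omega(N^{-E}),\qquad E=(1+\bar s)m+k+s.$$
Let $G$ be $\tau$ times the sum of all checks. If the formula is satisfiable, the intended thresholds make every check equal to 1.

Draw $n=\lceil N^{2E+1}\rceil$ points from the distribution of Lemma 7. At any point, at most one summand of each check is non-zero. So the densities can be evaluated in time polynomial in $n_0$, and rejection sampling takes expected time $n\cdot\mathrm{poly}(n_0)$.

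We have $\sqrt{\log n/n}=o(\tau\lambda)$. If the formula is satisfiable, then w.h.p. every optimal tree has all checks at least $1-\lambda$. Rounding each $\xi_i$ to the nearest code then gives a satisfying assignment, which we verify.

Suppose that an algorithm has exponent $a=(1-\eta)\delta/(2+2\bar s)$. For large $\delta$ we have $a\ge1$. Running it twice, on independent samples, decides $k$-SAT with bounded error in time $n^a\,\mathrm{poly}(n_0)$. Finally,

$$\frac{\log_2n^a}{n_0}=(1-\eta)\,\frac\delta h\Big(1+\frac{2k+2s+1}{(2+2\bar s)m}\Big)+o(1).$$

If we choose $m$ large and then $\delta$ large, the limit of this ratio is below $1-\eta/2$. This contradicts SETH. □

Theorems 2 and 4 are compatible. The first fixes the depth and then asks for enough smoothness. The second fixes the smoothness and then takes a large depth.

## 7 Conclusion

For sampled data with regular densities and a positive complexity penalty, binarization need not lose optimality. A constant number of adaptive grids gives an exactly optimal axis-aligned tree with high probability. The resulting exponent is $\delta/(2+2\min\{s,1\})$ whenever this exceeds one, and under SETH it is asymptotically optimal in the depth. With enough smoothness the time becomes almost linear at any fixed depth, also for oblique trees whose population-optimal splits are visible.

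These results are asymptotic. We have not optimized the constants or tested the algorithms, and they return no certificate of optimality. We leave open the case $\alpha=0$, a binding minimum leaf size, oblique trees with invisible splits, and the least smoothness that permits almost linear time at a given depth.
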